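# ON THE CONVERGENCE OF THE UNMODIFIED LROAT ALGORITHM FOR GENERIC CUBICAL TENSORS AT ALL BUT A BOUNDED NUMBER OF RANKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LROAT algorithm of Chen and Saad computes an orthogonal rank-$r$ approximation of a tensor by alternating polar decompositions. For $r>1$, its published convergence results either assume that the decomposed matrices keep full column rank, or change the algorithm. We remove this assumption for almost every real $d\times\cdots\times d$ tensor of order $N\ge3$ and every $r\le d-m_0$, where $m_0$ depends only on $N$. From every initial guess, and with every choice of polar factors, the approximations converge and every accumulation point of the side-matrices is stationary. If no weight tends to zero, the side-matrices converge linearly. The proof is a dimension count extending over many sweeps of the algorithm.

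**Key words.** multilinear algebra, low rank orthogonal approximation, polar decomposition, global convergence, generic tensor

**AMS subject classifications.** 15A69, 65F99, 90C26

## 1. Introduction

A tensor of order $N\ge3$ may have no optimal approximation of a given rank [3]. Chen and Saad [1] showed that an optimum exists when all side-matrices are required to be orthogonal, a model that also arises in blind source separation [2]. Their algorithm, LROAT, replaces each side-matrix in turn by an orthogonal polar factor of a matrix $V\Sigma$. Their main convergence result [1, Theorem 5.7] states that accumulation points are stationary, provided that the matrices $V$ do not become rank-deficient. The condition concerns the whole run and cannot be checked in advance. When it fails in the limit, the polar factor is not unique, and the iterates could keep jumping among nonstationary points of equal objective value, as in Powell's examples for coordinate search [10].

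No such condition is needed for rank one [11, 5], or for almost all tensors when only one side-matrix is orthogonal [12]. For the fully orthogonal problem, later work has taken two directions. Guan and Chu [4], Yang [13], Li and Zhang [8], and Li, Wang, and Yang [9] obtain convergence of the whole sequence, but keep a full rank condition on the iterates or at an accumulation point. The condition can be dropped after adding a shift or proximal term [13, 8, 6]. The closest work to ours is that of Hu and Ye [6]. Their algorithm, which uses proximal corrections and truncation, converges for all tensors and converges linearly for generic ones. For almost all tensors it eventually coincides with LROAT if its limit is a local optimum. These results do not determine the behavior of LROAT itself from an arbitrary initial guess.

We settle this question for generic cubical tensors at all but a bounded number of ranks. No dimension has to be large compared with the other dimensions or to be a large multiple of the rank. The results are the following.

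1. For each $N\ge3$ there is a constant $m_0$ such that, for $r\le d-m_0$ and almost every $d\times\cdots\times d$ tensor, the approximations produced by LROAT converge from every initial guess, and all accumulation points of the side-matrices are stationary (Theorem 5.2). No assumption is made on the run.
2. If in addition no weight tends to zero, then the full rank condition holds eventually as a *consequence*, and the side-matrices converge linearly. In the limit, each of them is globally optimal given the others.
3. The same conclusions hold for $r=d$, for every $d$ and almost every tensor, on runs whose weights stay bounded away from zero (Corollary 5.3).

The ranks $d-m_0<r<d$ and tensors with unequal dimensions are not treated.

## 2. Preliminaries

As in [1], a $d\times r$ matrix $U$ is called *orthogonal* if $U^TU=I$. Its column space is $\operatorname{col}U$. For an index set $J$, $\mathbb R^J$ is the space of vectors supported on $J$. Norms and inner products are those of Frobenius.

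### 2.1. The algorithm

Let $\mathcal A\in\mathbb R^{d\times\cdots\times d}$ have order $N\ge3$. The problem is to maximize

$$E'=\sum_{i=1}^r\sigma_i^2,\qquad \sigma_i=\langle\mathcal A,u_i^{(1)}\otimes\cdots\otimes u_i^{(N)}\rangle,$$

over orthogonal $d\times r$ side-matrices $U^{(1)},\dots,U^{(N)}$. We call the $\sigma_i$'s *weights*. The corresponding approximation is $\mathcal T=\sum_i\sigma_iu_i^{(1)}\otimes\cdots\otimes u_i^{(N)}$.

We number the side-matrices in the order in which they are computed. Thus $U_k=[u_{k,1},\dots,u_{k,r}]$ belongs to "mode $k$", read modulo $N$, and the initial guess is $U_{1-N},\dots,U_0$. Each factor of an outer product is understood to be placed in its own mode. Let $\mathbf U_k$ be the tuple $U_{k-N+1},\dots,U_k$ arranged by mode. It has weights $\Sigma_k=\operatorname{diag}(\sigma_{k,i})$, objective value $E'_k$, and approximation $\mathcal T_k$. Define the columns of $V_k$ by

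$$\langle v_{k,i},y\rangle=\langle\mathcal A,u_{k-N+1,i}\otimes\cdots\otimes u_{k-1,i}\otimes y\rangle .$$

Step $k$ of LROAT computes any polar decomposition

$$V_k\Sigma_{k-1}=U_kH_k,\qquad H_k\succeq0 .$$

We write $D_k=U_k-U_{k-N}$ and $P_k=I-U_kU_k^T$. The following identity makes the monotonicity of [1, Theorem 5.4] quantitative; similar estimates appear in [13, 6].

**Lemma 2.1.** *We have $(H_k)_{ii}=\sigma_{k-1,i}\sigma_{k,i}$ and*

$$E'_k-E'_{k-1}=\|\Sigma_k-\Sigma_{k-1}\|^2+\|D_kH_k^{1/2}\|^2. \tag{2.1}$$

*Proof.* Note that $\sigma_{k,i}=\langle u_{k,i},v_{k,i}\rangle$ and $\sigma_{k-1,i}=\langle u_{k-N,i},v_{k,i}\rangle$. This gives the first claim, and also

$$2\langle\Sigma_k-\Sigma_{k-1},\Sigma_{k-1}\rangle=2\operatorname{tr}(D_k^TU_kH_k)=\operatorname{tr}(D_k^TD_kH_k).\qquad\square$$

### 2.2. Generic tensors and derivations

We call $\mathcal A$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every tensor is generic.

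For a field $K\subset\mathbb R$, let $\mathcal D(K)$ be the real vector space of derivations $\partial:\mathbb R\to\mathbb R$ that vanish on $K$. They act on arrays entrywise. A derivation can be prescribed arbitrarily on a transcendence basis [7, Chapter VIII]. Hence, for a finite array $a$,

$$\operatorname{trdeg}(K(a)/K)=\dim\{\partial a:\partial\in\mathcal D(K)\}.$$

A subspace is *defined over $K$* if it is spanned by vectors with entries in $K$. It is then mapped into itself by $\mathcal D(K)$.

The first lemma says that a generic tensor cannot satisfy more independent equations than there are unknowns.

**Lemma 2.2.** *Let $\mathcal A$ be generic, and let $S$ be spanned by tensors $\mathcal B$ whose entries, and whose products $\langle\mathcal A,\mathcal B\rangle$, lie in $K$. Then $\dim S\le\operatorname{trdeg}(K/\mathbb Q)$.*

*Proof.* We have $\operatorname{trdeg}(K(\mathcal A)/K)\le d^N-\dim S$, while $\operatorname{trdeg}(K(\mathcal A)/\mathbb Q)\ge d^N$. $\square$

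Consider a space of tuples $(y_i)$ and an ordering of the indices. Its $i$-th *leading space* consists of the components $y_i$ of those tuples that vanish after $i$. The dimensions of the leading spaces add up to the dimension of the space. The next lemma differentiates a moving outer product, in the spirit of Terracini's lemma.

**Lemma 2.3.** *Let $W$ be a space of order-3 tensors defined over $K$, and let the vectors $a_i$ be linearly independent with entries in $K$. Let $b_i\neq0$, and suppose that $\{\partial b_i:\partial\in\mathcal D(K)\}$ has dimension at least $\tau$ modulo $b_i$. Let $W_0$ consist of the elements of $W$ of the form $\sum_ia_i\otimes M_i$. Then*

$$\tau\dim\Big\{(y_i):\sum_ia_i\otimes b_i\otimes y_i\in W\Big\}\le\dim W_0 .$$

*Proof.* Let $O_i$ be the leading spaces of the tuples $(y_i)$, and $W_i$ those of the tuples $(M_i)$. Each $W_i$ is defined over $K$ and contains $b_i\otimes O_i$. It therefore contains $\partial b_i\otimes y+b_i\otimes\partial y$ for $y\in O_i$. Reducing the first factor modulo $b_i$ gives $\dim W_i\ge\tau\dim O_i$. Now sum over $i$. $\square$

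## 3. Plateaus

### 3.1. The limit of a run

**Definition 3.1.** A *plateau of rank $r$* consists of a nonsingular $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$, orthogonal $d\times r$ matrices $U_k$, and matrices $H_k\succeq0$, for $k\in\mathbb Z$, such that

$$V_k\Sigma=U_kH_k=U_{k-N}H_k,\qquad (H_k)_{ii}=\sigma_i^2 .$$

It is *singular* if some $H_k$ is singular.

If a plateau is not singular, then $U_k=U_{k-N}$ for all $k$, and it represents a stationary point of $E'$. Shifting the index $k$ only relabels the modes.

**Proposition 3.2.** *In a run of LROAT, every sequence of indices tending to infinity has a subsequence $k_t$, constant modulo $N$, such that $U_{k_t+j}$, $H_{k_t+j}$, and $\Sigma_{k_t+j}$ converge for each $j\in\mathbb Z$. The limiting weights do not depend on $j$. Deleting the columns of zero weight leaves a plateau, unless no column remains.*

*Proof.* Use compactness and a diagonal argument. Since $E'_k$ is bounded, the right-hand side of (2.1) tends to zero. In the limit, $\Sigma$ is therefore constant and $D_jH_j=0$. Also $H_j\succeq0$ has diagonal entries $\sigma_i^2$, so its rows and columns of zero weight vanish. $\square$

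### 3.2. The first sweep

Until the end of Section 4, we fix a singular plateau of a generic tensor and put

$$m=d-r,\qquad c_k=\dim\ker H_k,\qquad c=\max_kc_k\ge1 .$$

Since $D_kH_k=0$, we have $\operatorname{rank}D_k\le c_k$. Also $u_{k,i}\ne-u_{k-N,i}$, because both columns have inner product $\sigma_i\neq0$ with $v_{k,i}$.

For $Y=[y_1,\dots,y_r]\in\mathbb R^{d\times r}$, define

$$[Y]_k=\sum_i\sigma_i\,u_{k-N+1,i}\otimes\cdots\otimes u_{k-1,i}\otimes y_i .$$

This map is injective, and $\langle\mathcal A,[Y]_k\rangle=\langle V_k\Sigma,Y\rangle$. Let $Q_k$ be its image, and let $S_k=Q_1+\cdots+Q_k$ for $k\le N$. The unknowns are recorded in the fields

$$K_1=\mathbb Q(\Sigma,U_{2-N},\dots,U_1,H_1,\dots,H_N),\qquad K_k=K_{k-1}(U_k).$$

For $k\ge2$, with $\partial$ ranging over $\mathcal D(K_{k-1})$, put

$$e_k=\dim\{\partial U_k\},\qquad e_k^\perp=\dim\{P_k\partial U_k\},\qquad e_k^\parallel=e_k-e_k^\perp .$$

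Thus $e_k$ is the number of new unknowns at step $k$.

**Lemma 3.3.** $\dim S_N\ge\operatorname{trdeg}(K_1/\mathbb Q)+\sum_{k=1}^N\binom{c_k+1}2-2c_2$.

*Proof.* Symmetric matrices of corank at least $c_k$ form a variety of dimension $\binom{r+1}2-\binom{c_k+1}2$. The matrix $\Sigma^{-1}H_k\Sigma^{-1}$ has unit diagonal. Scaling it on both sides by a diagonal matrix with new transcendental entries keeps it in this variety and raises its transcendence degree by $r$. That degree is therefore at most $\binom r2-\binom{c_k+1}2$. An orthogonal matrix contributes at most $dr-\binom{r+1}2$, so

$$\operatorname{trdeg}(K_1/\mathbb Q)\le Ndr-(N-1)r-\sum_{k=1}^N\binom{c_k+1}2 .$$

Call $i$ *exchanged* if $u_{2,i}=\pm u_{2-N,l}$ for some $l\ne i$. The edges $\{i,l\}$ form paths and cycles, so at least half of them form a forest. The corresponding columns of $D_2$ are linearly independent. Hence at most $2c_2$ indices are exchanged.

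Suppose that $[Y]_k\in S_{k-1}$. If $2\le k<N$, contracting mode $N$ with $u_{0,i}$ shows that $y_i$ is a multiple of $u_{k-N,i}$. If $k=N$, then $y_i\in\operatorname{col}U_0$. In that case, contract mode 1 with $u_{1,i}$ and mode $N$ with $u_{0,l}$, where $l\ne i$. This shows that $\langle y_i,u_{0,l}\rangle=0$ unless $u_{2,i}=\pm u_{2-N,l}$. Therefore $\dim S_N\ge Ndr-(N-1)r-2c_2$. $\square$

Let $J_k=\{i:u_{k,i}\notin\operatorname{col}U_{k-N}\}$. Let $\mathcal M_k$ be the set of columns that have *moved* by step $k$, i.e., that are nonzero in one of $D_2,\dots,D_k$.

**Lemma 3.4.** *For $2\le k\le N$,*

$$e_k^\perp\le mc_k,\qquad e_k^\parallel\le\binom{c_k}2,\qquad e_k\le m\max(|J_k|-1,0)+c_k^2 .$$

*Proof.* Let $\partial\in\mathcal D(K_{k-1})$. Then $(\partial U_k)H_k=0$, which gives the first bound. If $P_k\partial U_k=0$, then $\partial U_k=U_k\Omega$ with $\Omega$ skew and $\Omega H_k=0$. This gives the second.

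The rows of $P_{k-N}\partial U_k$ lie in $\ker H_k\cap\mathbb R^{J_k}$. This is a proper subspace of $\mathbb R^{J_k}$ if $J_k\neq\emptyset$. If $P_{k-N}\partial U_k=0$, write $\partial U_k=U_{k-N}M$. Then $MH_k=0$. Differentiating $H_kU_{k-N}^TU_k=H_k$ gives $H_kM=0$. Such matrices $M$ form a space of dimension $c_k^2$. $\square$

**Lemma 3.5.** *There is a subspace $\mathfrak a\subset\mathbb R^{\mathcal M_N}$, of codimension*

$$\mu\ge\max\big(|J_2|,\dots,|J_N|,\tfrac12|\mathcal M_N|-c\big),$$

*with the following property. If $Y$ is supported on the columns $\mathcal M_N$ and $[Y]_{N+1}\in S_N$, then the rows of $P_1Y\Sigma$ lie in $\mathfrak a$.*

*Proof.* Put $X_i'=u_{2,i}\otimes\cdots\otimes u_{N,i}$ and $X_l=u_{2-N,l}\otimes\cdots\otimes u_{0,l}$. Define

$$\mathfrak a=\Big\{\alpha\in\mathbb R^{\mathcal M_N}:\sum_i\alpha_iX_i'\in\operatorname{span}\{X_l\}\Big\}.$$

Applying $P_1$ in mode 1 annihilates $Q_2,\dots,Q_N$, which proves the stated property. Applying $P_{j-N}$ in mode $j$ shows that every $\alpha\in\mathfrak a$ vanishes on $J_j$.

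Unfold the $X_i'$'s and $X_l$'s along mode 2. Both spans are closed under the matrix product $BB'^TB''$, so $\mathfrak a$ is closed under entrywise triple products. If $\alpha,\beta$ are distinct vectors of a reduced echelon basis, then $\alpha\alpha\beta$ vanishes at every pivot, and hence is zero. So the basis vectors have disjoint supports.

If a support is $\{i\}$, then $X_i'=\pm X_l$ for some $l$, since $X_i'$ has rank one. Here $l\ne i$, because column $i$ has moved and cannot merely change sign. Thus $i$ is exchanged. It follows that $\dim\mathfrak a\le\frac12|\mathcal M_N|+c$. $\square$

**Proposition 3.6.** *We have $m\ge1$ and $c\le2Nm$, and every $D_k$ has at most $(2N+4)c$ nonzero columns. After a shift of the index,*

$$c_1=c,\qquad|\mathcal M_N|\le(2N+4)c,\qquad m\mu-e_2^\perp\ge m-c^2. \tag{3.1}$$

*Proof.* Shift so that $c_1=c$. Then $\binom{c+1}2-c_2+c_3>0$ unless $(c_1,c_2,c_3)=(1,1,0)$, and in that case one further shift makes it positive. Lemma 2.2 applies to $S_N$ and $K_{N-1}$. With Lemmas 3.3 and 3.4, it gives

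$$0<\binom{c+1}2-c_2+c_3\le\sum_{k=2}^{N-1}e_k^\perp\le(N-2)cm .$$

Hence $m\ge1$ and $c\le2Nm$. Moreover some $e_k^\perp$ is positive, so $J_k\ne\emptyset$ and $\mu\ge1$. The last inequality of (3.1) now follows from Lemmas 3.4 and 3.5.

For an arbitrary shift, enlarge $S_N$ by the tensors $[Y]_{N+1}$ with $Y$ supported on $\mathcal M_N$ and $U_1^TY=0$. They are orthogonal to $\mathcal A$, and they increase the dimension by at least $m\mu$. Lemma 2.2, applied to $K_N$, gives $m\mu\le(N-1)cm+2c$. Hence $|\mathcal M_N|\le(2N+4)c$. Any step can be made step 2 by a shift, which bounds the number of nonzero columns of $D_k$. $\square$

In particular, a generic tensor has no singular plateau of rank $d$.

## 4. The nonexistence of singular plateaus

When $m$ is large, one sweep leaves more unknowns than equations. Later steps add more equations than unknowns, but these equations may be dependent. We show that the dependencies are too few to make up the difference.

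Assume (3.1) and $m\ge16$. We write $a\lesssim b$ if $a\le Cb$, where $C$ denotes a constant depending only on $N$.

### 4.1. Unknowns and equations

For $k\ge2$ and $\partial\in\mathcal D(K_{k-1})$, define

$$q_{k,i}=\dim\{P_k\partial u_{k,i}\},\qquad g_{k,i}=\dim\{P_k\partial u_{k,i}:P_k\partial u_{k,l}=0\text{ for }l<i\},\qquad\theta_{k,i}=\frac{g_{k,i}}m .$$

Then $\sum_ig_{k,i}=e_k^\perp$ and $0\le\theta_{k,i}\le1$. Given any ordering $\preceq$ of the columns, let $p_{k,i}$ be the dimension of $\{\partial u_{k,i}\}$ modulo $\operatorname{span}\{u_{k,l}:l\preceq i\}$. The numbers $g_{k,i}$ always refer to the natural ordering.

If column $l$ of $D_k$ is zero, then $\partial u_{k,l}=0$, and all the $\partial u_{k,i}$ are orthogonal to $u_{k,l}$. By Proposition 3.6,

$$g_{k,i}\le q_{k,i}\le p_{k,i}\le\dim\{\partial u_{k,i}\}\lesssim m,\qquad e_k\lesssim m^2 .$$

Suppose that $\partial u_{k,l}=0$ for $l\prec i$. Differentiating the orthonormality relations shows that $\partial u_{k,i}$ is orthogonal to $u_{k,l}$ for all $l\preceq i$. Hence, for every initial segment $J$ of the ordering,

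$$\dim\{(\partial u_{k,i})_{i\in J}\}\le\sum_{i\in J}p_{k,i}. \tag{4.1}$$

Put $I_k=\{i:\dim\{\partial u_{k,i}\}\ge m/8\}\subset\mathcal M_k$. For $k>N$, let $Z_k$ be the intersection of the row space of $D_k$ with $\mathbb R^{I_{k-1}}$, and define

$$z_k=\dim Z_k,\qquad F_k=\{i:\theta_{h,i}>\tfrac12\text{ for all }k-N+2\le h\le k\},$$

$$w_k=\dim\{(\partial u_{k,i})_{i\notin F_k}\},\qquad\gamma_k=w_k+|F_k|^2+m\min(1,|F_k|).$$

Since $m|F_k|\le2e_k$ and $|F_k|\lesssim m$, we have

$$\gamma_k\lesssim e_k\lesssim w_k+m|F_k|. \tag{4.2}$$

**Lemma 4.1.** *For $k>N$, $|F_k|^2\lesssim w_k+z_k^2$.*

*Proof.* Write $D=D_k$ and $U=U_{k-N}$, so that $U^TD+D^TU+D^TD=0$. Choose an index set $J$ such that the columns $D_J$ form a basis of $\operatorname{col}D$, and write $D=D_JG$. Then

$$(U_J+D_J)^TD_J\,G=-D_J^TU .$$

The coefficient matrix has symmetric part $\frac12D_J^TD_J\succ0$. So $U_k$ is a rational function of $U_{k-N}$ and of its own columns in $J$.

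Choose $J$ by first taking a basis among the columns outside $I_{k-1}$. It then has exactly $z_k$ indices in $I_{k-1}$. Since $F_k\subset I_{k-1}$, we obtain $m|F_k|\le2e_k\lesssim w_k+mz_k$. Square this and use $w_k\lesssim m^2$. $\square$

For $k>N$, we use only the equations given by $\mathcal Y_k=\mathcal Y_k^\perp\oplus\mathcal Y_k^\parallel$, where:

- $\mathcal Y_k^\perp$ consists of the matrices $Y$ supported on the columns $\mathcal M_{k-1}$ with $U_{k-N}^TY=0$;
- $\mathcal Y_k^\parallel$ consists of the matrices $U_{k-N}(\Omega+M)$, where $\Omega$ is skew and supported on $I_{k-1}\times I_{k-1}$, and $M$ is symmetric with range in $Z_k$.

These spaces are defined over $K_k$. Since $Z_k\subset\ker H_k$, we have $\langle\mathcal A,[Y]_k\rangle=0$ for $Y\in\mathcal Y_k$. Put

$$S_k=S_{k-1}+[\mathcal Y_k]_k,\qquad\ell_k=\dim S_k-\dim S_{k-1}.$$

Lemmas 2.2 and 3.3 give, for all $L\ge N$,

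$$\sum_{k=1}^N\binom{c_k+1}2-2c_2+\sum_{k=N+1}^L\ell_k\le\sum_{k=2}^Le_k. \tag{4.3}$$

### 4.2. Dependent equations

Fix $L>N$ and let $\rho=|\mathcal M_{L-1}|$. In each mode $n$, let $B_n$ be the orthogonal complement of the columns outside $\mathcal M_{L-1}$. It has dimension $m+\rho$ and is defined over $K_1$. Let $Q_k'$ and $S_k'$ be the orthogonal projections of $Q_k$ and $S_k$ onto $B_1\otimes\cdots\otimes B_N$.

For $k\le L$, the space $Q_k'$ consists of the $[Y]_k$ with $Y$ supported on $\mathcal M_{L-1}$ and with columns in $B_k$. It has dimension $\rho(m+\rho)$, and it contains $[\mathcal Y_k]_k$ if $k>N$. For $2\le k\le L$, the space $S'_{k-1}+Q_k'$ is defined over $K_{k-1}$ and contains $S_k'$.

For $N<k\le L$, let $\Phi_k$ apply the projectors $P_{k-N},\dots,P_{k-1}$ in their respective modes. Define

$$W_k=S'_{k-1}+Q'_{k-N+1}+\cdots+Q'_{k-1},\qquad\kappa=\max_{N<k\le L}\dim(W_k\cap\ker\Phi_k),$$

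$$\mathcal O_k=\{P_{k-N}Y:Y\in\mathcal Y_k,\ [Y]_k\in S_{k-1}\},\qquad\nu_k=m|\mathcal M_{k-1}|-\dim\mathcal O_k .$$

**Lemma 4.2.** *Let $N<k\le L$. For any ordering of the columns, let $o_i$ be the dimensions of the leading spaces of $\mathcal O_k$. Then*

$$\sum_ip_{h,i}\,o_i\le\kappa\qquad(k-N<h<k), \tag{4.4}$$

$$\ell_k\ge\nu_k+\binom{|I_{k-1}|}2+\frac{z_k^2}2-\frac{8\kappa}m. \tag{4.5}$$

*Proof.* Let $Y\in\mathcal Y_k$ with $[Y]_k\in S_{k-1}$. Then $[Y]_k\in S'_{k-1}$, so

$$[Y]_k=\mathcal C+\sum_{h<j<k}[Y_j]_j,\qquad\mathcal C\in S'_{h-1}+Q'_h .$$

For $\partial\in\mathcal D(K_{h-1})$, we have $\partial\mathcal C\in W_k$. In mode $k$, every term of $[Y_j]_j$ has a column of $U_{k-N}$ as its factor, and $\partial U_{k-N}=0$. Every term of $\partial[Y]_k$ keeps an undifferentiated column of one of $U_{k-N+1},\dots,U_{k-1}$, since $N\ge3$. Hence $\Phi_k\partial\mathcal C=0$. Applying $P_{k-N}$ to $\partial\mathcal C$ in mode $k$ gives $\partial[P_{k-N}Y]_k$. Consequently the tensors $\partial[\bar Y]_k$, with $\bar Y\in\mathcal O_k$, span a space of dimension at most $\kappa$.

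Let $\Psi_i$ reduce mode $h$ modulo $\operatorname{span}\{u_{h,l}:l\preceq i\}$, and contract the modes other than $h$ and $k$ with the $i$-th columns occurring in $[\,\cdot\,]_k$. If $\bar Y$ vanishes after $i$, then $\Psi_i\partial[\bar Y]_k$ is the class of $\sigma_i\,\partial u_{h,i}\otimes\bar y_i$. These classes span $p_{h,i}o_i$ dimensions, and they vanish when $\bar y_i=0$. Adding the columns one at a time proves (4.4).

For (4.5), it suffices to show that the $Y\in\mathcal Y_k^\parallel$ with $[Y]_k\in S_{k-1}$ form a space of dimension at most $8\kappa/m$. Apply Lemma 2.3 with $K=K_{k-2}$, $W=S'_{k-2}+Q'_{k-1}$, and

$$a_i=u_{k-N+1,i}\otimes\cdots\otimes u_{k-2,i},\qquad b_i=u_{k-1,i}\qquad(i\in I_{k-1}).$$

We may take $\tau=m/8$, because $\partial b_i\perp b_i$. Finally, $W_0\subset W_k\cap\ker\Phi_k$. $\square$

A column that moves for the first time gives new equations even if it brings no new unknowns.

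**Lemma 4.3.** *If $k\ge N+2$ and $i\in\mathcal M_{k-1}\setminus\mathcal M_{k-2}$, then $o_i\le1$.*

*Proof.* Let $Y\in\mathcal Y_k$ with $[Y]_k\in S_{k-1}$. Contract modes $k-N+1,\dots,k-2$ with their $i$-th columns, which have not moved. This annihilates $[\mathcal Y_j]_j$ for $N<j<k$. Project the two remaining modes orthogonally to $u_{k-1-N,i}$ and $u_{k-N,i}$, respectively. This annihilates the terms of $Q_1,\dots,Q_N$ that belong to column $i$.

The terms of the other columns vanish as well, unless $N=3$ and their free mode is the contracted one. In that case they give multiples of $a_l\otimes b_l$, where $\{a_l\}$ and $\{b_l\}$ are orthonormal families.

Thus $\bar u\otimes\bar y=\sum_l\beta_la_l\otimes b_l$, where $\bar u\neq0$ and $\bar y$ are the projections of $u_{k-1,i}$ and $y_i$. At most one $\beta_l$ is nonzero, and its index is determined by $\bar u$. So $\bar y$, and hence $P_{k-N}y_i$, lies on a fixed line. $\square$

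### 4.3. The surplus of equations

We compare the unknowns of step $h$ with the equations of step $h+N-1$.

**Lemma 4.4.** *For $2\le h\le L-N+1$, put $k=h+N-1$ and $t_h=\nu_k-e_h^\perp+9\kappa/m$. Then $t_h\ge0$, and:*

(a) *$t_2\ge m-c^2$, and $t_h\ge(m-1)|\mathcal M_{k-1}\setminus\mathcal M_{k-2}|$ for $h>2$;*

(b) *$e_h^\parallel\le\binom{|I_h|}2+t_h/7$;*

(c) *$\gamma_h\lesssim t_{h-N+2}+\cdots+t_h+z_h^2+c$ for $h>N$.*

*Proof.* We have $\nu_k-e_h^\perp=\sum_{i\in\mathcal M_{k-1}}(m-o_i-g_{h,i})$. For $\theta,b,\omega\in[0,1]$,

$$1-\omega-\theta+\omega(\theta+b)\ge b(1-\theta),$$

since the difference is $(1-\theta)(1-b)(1-\omega)+\omega\theta b$. Take $\theta=\theta_{h,i}$, $\omega=o_i/m$, and $b=\min(1,8p_{j,i}/m)$. Using (4.4) for $h$ and for $j$, we obtain, for any ordering,

$$t_h\ge\sum_i\min(m,8p_{j,i})(1-\theta_{h,i})\qquad(h\le j<k). \tag{4.6}$$

(a) Lemma 3.5 gives $\nu_{N+1}\ge m\mu$, so the first claim follows from (3.1). By (4.4), $t_h\ge\sum_{i\in\mathcal M_{k-1}}(m-o_i)(1-\theta_{h,i})$. Columns outside $\mathcal M_{k-2}$ have $\theta_{h,i}=0$, so Lemma 4.3 gives the second claim.

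(b) Place $I_h$ last and take $j=h$ in (4.6). This gives $t_h\ge7\sum_{i\notin I_h}p_{h,i}$. A derivative $\partial U_h=U_h\Omega$ that vanishes outside the columns $I_h$ has $\Omega$ skew and supported on $I_h\times I_h$. Now use (4.1).

(c) Place $F_h$ last. Each $i\notin F_h$ has $\theta_{h',i}\le\frac12$ for some $h-N+2\le h'\le h$. Apply (4.6) to each $t_{h'}$, with $j=h$. Since $p_{h,i}\lesssim m$, (4.1) gives $w_h\lesssim\sum_{h'}t_{h'}$. Lemma 4.1 then bounds $|F_h|^2$.

Finally, suppose that $i_0\in F_h$. Differentiating $D_hH_h=0$ gives $(\partial U_h)H_h=-D_h\partial H_h$. If $P_h\partial u_{h,i}=0$ for all $i\ne i_0$, it follows that $P_h\partial u_{h,i_0}\in P_h\operatorname{col}D_h$. Hence $e_h^\perp\le\sum_{i\ne i_0}q_{h,i}+c$. By (4.6),

$$t_h\ge\sum_iq_{h,i}(1-\theta_{h,i})\ge\sum_iq_{h,i}-e_h^\perp\ge q_{h,i_0}-c\ge\frac m2-c.\qquad\square$$

Define the accumulated surplus $\Gamma_L$ and the number $R_L$ of recent unknowns by

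$$\Gamma_L=m+c^2+m|\mathcal M_{L-1}\setminus\mathcal M_N|+\sum_{k=N+1}^L\gamma_k,\qquad R_L=\sum_{k=L-N+2}^Le_k .$$

**Proposition 4.5.** $\Gamma_L\lesssim R_L+Lc+L\kappa/m$.

*Proof.* Substitute (4.5) into (4.3). For $2\le h\le L-N+1$, replace $e_h^\perp$ by $\nu_{h+N-1}-t_h+9\kappa/m$. Bound $e_h^\parallel$ by Lemma 3.4 if $h\le N$, and by Lemma 4.4(b) otherwise. The terms $\nu_k$ cancel, and each $\binom{|I_h|}2$ is absorbed by $\ell_{h+1}$. Since $c_1=c$, what remains gives

$$\binom c2+\frac67\sum_{h=2}^{L-N+1}t_h+\frac12\sum_{k=N+1}^Lz_k^2\le R_L+\frac{17L\kappa}m .$$

Now use Lemma 4.4(a) and (c). The remaining $\gamma_k$, with $k>L-N+1$, are bounded by (4.2). $\square$

### 4.4. A bound on the dependencies

The trivial bound $\kappa\le\max_k\dim W_k$ is too weak when $\rho$ is of order $\sqrt m$. We improve it by showing that $\Phi_k$ preserves most of the dimension of $W_k$.

**Lemma 4.6.** *If $L\le m$, then*

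$$\kappa\lesssim(c+\rho)(m+\rho)+\Gamma_L+(\rho+L)\sqrt{L\Gamma_L}.$$

*Proof.* Fix $N<k\le L$. Put $f=\sum_{N<j<k}|F_j|$ and $w=\sum_{N<j<k}w_j$. Then $w\le\Gamma_L$ and $f\le\sqrt{L\Gamma_L}$. We have $e_j\lesssim cm$ for $j\le N$, and $e_j\le w_j+(m+\rho)|F_j|$ for $N<j<k$. Projection does not increase the increments $\ell_j$, so (4.3) gives

$$\dim W_k\le C(c+\rho)(m+\rho)+w+(m+\rho)f. \tag{4.7}$$

This suffices if $\rho>m/16$. Assume that $\rho\le m/16$.

Put $K_h^*=K_h(U_{k-N},\dots,U_{k-1})$, and define $g_{h,i}^*\le g_{h,i}$ using $\mathcal D(K_{h-1}^*)$ in place of $\mathcal D(K_{h-1})$. Since $K_{k-1}^*=K_{k-1}$, additivity of the transcendence degree gives

$$\sum_{h=2}^{k-1}\sum_i(g_{h,i}-g_{h,i}^*)\le\operatorname{trdeg}(K_1^*/K_1)\le N\rho(m+\rho).$$

For $N<j\le k-2$, let $F_j^*$ consist of the $i\in F_j$ with $g_{h,i}^*\ge m/4$ for all $j-N+2\le h\le j$. The last inequality and $|F_{k-1}|\le\rho$ imply that $\sum_j|F_j^*|\ge f-C\rho$.

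Let a tilde denote application of the projector that $\Phi_k$ uses in the relevant mode. On $B_n$, this projector has a kernel $\mathcal U_n$ of dimension $\rho$, defined over $K_1^*$. For $j-N+2\le h\le j$, the vectors $\tilde u_{h,i}$, $i\in F_j^*$, are linearly independent. Indeed, if $u_{h,i}\in\mathcal U_h+\operatorname{span}\{u_{h,l}:l<i\}$, then differentiation gives $g_{h,i}^*\le\rho<m/4$.

Apply Lemma 2.3 with $K=K_{j-1}^*$, $W=\Phi_k(S'_{j-1}+Q'_j)$, and

$$a_i=\tilde u_{j-N+2,i}\otimes\cdots\otimes\tilde u_{j-1,i},\qquad b_i=\tilde u_{j,i}\qquad(i\in F_j^*).$$

We may take $\tau=m/8$, since $m/4-\rho-1\ge m/8$. The part of $[\mathcal Y_{j+1}^\perp]_{j+1}$ supported on $F_j^*$ has an image under $\Phi_k$ of dimension at least $(m-\rho)|F_j^*|$. Therefore

$$\dim\Phi_kS'_{j+1}-\dim\Phi_kS'_j\ge(m-\rho)|F_j^*|-\frac8m\big(\dim W_k+\rho(m+\rho)\big).$$

Sum over $j$ and subtract from (4.7). The leading terms $mf$ cancel, leaving

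$$\dim W_k-\dim\Phi_kW_k\lesssim(c+\rho)m+w+(\rho+L)f.\qquad\square$$

### 4.5. Completion of the count

**Theorem 4.7.** *For each $N\ge3$ there is an integer $m_0=m_0(N)$ such that a generic $d\times\cdots\times d$ tensor of order $N$ has no singular plateau of rank $r\le d-m_0$. It also has no singular plateau of rank $d$.*

*Proof.* The second claim is contained in Proposition 3.6. For the first, suppose that a singular plateau exists and that $m$ is large. Proposition 4.5 and Lemma 4.6 give a constant $C_1=C_1(N)$ such that, for $N<L\le m$,

$$\Gamma_L\le C_1(R_L+\varepsilon_L),\qquad\varepsilon_L=\frac Lm\Big((c+\rho)(m+\rho)+\Gamma_L+(\rho+L)\sqrt{L\Gamma_L}\Big).$$

We prove by induction that

$$\Gamma_L\le2C_1R_L\qquad(N<L\le m^{3/5}). \tag{4.8}$$

Assume this for all smaller indices. By Proposition 3.6 and (4.2), the numbers $R_j$, $\Gamma_{N+1}$, and $\Gamma_j-\Gamma_{j-1}$ are all $\lesssim m^2$. Hence $\Gamma_L\lesssim m^2$.

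For $j\ge2N-1$, put $\delta_j=\gamma_{j-N+2}+\cdots+\gamma_j$. If one of the sets $F_{j-N+2},\dots,F_j$ is nonempty, then $\delta_j\ge m$. Otherwise $\delta_j=R_j$, and for $j<L$ the induction hypothesis gives $R_j\gtrsim\Gamma_j\ge m$. Summing over disjoint blocks, and using $\Gamma_L\geq m$ for small $L$, we obtain $\Gamma_L\gtrsim Lm$.

By (3.1), $\rho\lesssim c+\Gamma_L/m$. Consequently $c+\rho+L\lesssim\sqrt{\Gamma_L}\lesssim m$, and

$$\varepsilon_L\lesssim\Gamma_L\left(\sqrt{\frac Lm}+\frac Lm+\frac{L^{3/2}}m\right)\lesssim m^{-1/10}\,\Gamma_L .$$

If $m$ exceeds a bound depending only on $N$, then $C_1\varepsilon_L\le\Gamma_L/2$. This proves (4.8).

Now let $2N\le L\le m^{3/5}$. By (4.8), (4.2), and $\delta_L\lesssim m^2$,

$$\Gamma_L\lesssim R_L\lesssim\delta_L+m\sqrt{\delta_L}\lesssim m\sqrt{\delta_L}.$$

Since $\delta_L\le\Gamma_L-\Gamma_{L-N+1}$, it follows that

$$\frac1{\Gamma_{L-N+1}}-\frac1{\Gamma_L}\ge\frac{\delta_L}{\Gamma_L^2}\gtrsim\frac1{m^2}.$$

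Sum this over consecutive blocks between $L_0=\lceil m^{3/5}/2\rceil$ and $m^{3/5}$. We obtain $1/\Gamma_{L_0}\gtrsim m^{-7/5}$. On the other hand, $\Gamma_{L_0}\gtrsim L_0m$ gives $1/\Gamma_{L_0}\lesssim m^{-8/5}$. For large $m$ this is a contradiction. $\square$

## 5. Convergence analysis

The passage from Theorem 4.7 to convergence follows the pattern of [12, 6]. We need one result of Hu and Ye [6, Proposition 3.5 of the arXiv version]. For almost every $\mathcal A$, the function

$$\Big\|\mathcal A-\sum_i\lambda_iu_i^{(1)}\otimes\cdots\otimes u_i^{(N)}\Big\|^2,$$

on orthogonal side-matrices and nonzero scalars $\lambda_i$, has only nondegenerate critical points.

**Lemma 5.1.** *For almost every $\mathcal A$ and every rank, the stationary points of $E'$ with all weights nonzero are nondegenerate and finite in number.*

*Proof.* The function above equals $\|\mathcal A\|^2-E'+\sum_i(\lambda_i-\sigma_i)^2$, which gives nondegeneracy. The points thus form a discrete semialgebraic set, and such a set is finite. $\square$

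We can now prove the main result.

**Theorem 5.2.** *Let $N\ge3$ and $1\le r\le d-m_0(N)$. For almost every real $d\times\cdots\times d$ tensor of order $N$, the following hold for every initial guess and every choice of polar factors in LROAT.*

(i) *The weights $\Sigma_k$ and the approximations $\mathcal T_k$ converge. In each mode, the columns whose limiting weights are nonzero converge.*

(ii) *Every accumulation point of $\mathbf U_k$ is a stationary point of $E'$.*

(iii) *If no weight tends to zero, then the smallest singular value of $V_k$ is bounded away from zero for large $k$, and $\mathbf U_k$ converges R-linearly. At the limit, each side-matrix is a global maximizer of $E'$ with the others fixed.*

*Proof.* Let $\mathcal A$ be generic and satisfy Lemma 5.1. Every plateau obtained from Proposition 3.2 has rank at most $r$, so it is nonsingular by Theorem 4.7. In every such limit, the columns of nonzero weight therefore do not move, and they form a stationary point for their own rank. The other columns of $V\Sigma$ are zero. Hence $V\Sigma=UH$, with $H$ symmetric, holds in every mode at each accumulation point. This is the first order condition [1, (5.19)], which proves (ii).

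Let $\xi_k$ list the weights $\sigma_{k,i}$ together with the columns of $\mathbf U_k$, each multiplied by its weight. By the preceding paragraph, $\xi_{k+1}-\xi_k\to0$. By Lemma 5.1, the bounded sequence $\xi_k$ has finitely many accumulation points. It therefore converges, which proves (i).

In case (iii), $\mathbf U_k$ converges to a nondegenerate stationary point $\mathbf U_*$. Every accumulation point of $H_k$ is positive definite, so $H_k\succeq\lambda I$ for some $\lambda>0$ and all large $k$. This gives the claim about $V_k$. By (2.1), it also gives $\lambda\|D_k\|^2\le E'_k-E'_{k-1}$.

In the rest of the proof, constants may depend on the run. At $\mathbf U_{j-1}$, the Euclidean gradient of $E'$ in mode $j$ is $2U_jH_j$. Its component tangent to the constraint at $U_{j-N}$ is $O(\|D_j\|)$. The Riemannian gradient is Lipschitz, so

$$\|\operatorname{grad}E'(\mathbf U_k)\|^2\le C\sum_{j=k+1}^{k+N}\|D_j\|^2\le C'(E'_{k+N}-E'_k).$$

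By nondegeneracy, for large $k$,

$$E'(\mathbf U_*)-E'_k\le C\|\mathbf U_k-\mathbf U_*\|^2\le C'(E'_{k+N}-E'_k).$$

Hence the gap $E'(\mathbf U_*)-E'_k$ decreases by a fixed factor in each sweep. It bounds a constant multiple of $\|\mathbf U_k-\mathbf U_*\|^2$, so the convergence is R-linear.

Finally, in any mode of $\mathbf U_*$ we have $V=UH\Sigma^{-1}$, with $H\succeq0$ and $H_{ii}=\sigma_i^2$. Let $h_i$ be the columns of $H$. For any orthonormal $x_1,\dots,x_r$, the Cauchy–Schwarz inequality for $H$ gives

$$\sum_i\langle x_i,v_i\rangle^2=\sum_i\frac{(x_i^TUh_i)^2}{H_{ii}}\le\sum_ix_i^TUHU^Tx_i\le\operatorname{tr}H=E'(\mathbf U_*).\qquad\square$$

The last inequality is a form of the classical optimality condition for quantum measurements [14].

The hypothesis in (iii) holds as soon as one value $E'_k$ exceeds the optimal value for rank $r-1$, because the difference is then a lower bound for every later $\sigma_{j,i}^2$. For $r=d$, the maximal diagonality problem of [1, Section 5.2], no lower bound on $d$ is needed.

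**Corollary 5.3.** *Let $N\ge3$ and $r=d$. For almost every $d\times\cdots\times d$ tensor, all conclusions of Theorem 5.2 hold for every run whose weights stay bounded away from zero.*

*Proof.* Every limiting plateau has rank $d$, so it is nonsingular by Theorem 4.7. The proof of Theorem 5.2 applies unchanged. $\square$

## 6. Concluding remarks

For almost every cubical tensor and all ranks $r\le d-m_0(N)$, the conclusion of [1, Theorem 5.7] holds without its rank condition and without any change to the algorithm. The approximations themselves converge, and they do so linearly unless a weight tends to zero.

The result has several limitations. We have not computed $m_0(N)$, and the estimates of Section 4 would give a large value. The comparison of step $h$ with step $h+N-1$ uses the equality of the dimensions. The exceptional set of measure zero may contain structured tensors, such as symmetric ones. When a weight tends to zero, we obtain neither a rate nor the convergence of the corresponding columns. Finally, the limit need not be a global optimum.

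It remains open whether singular plateaus are absent for generic tensors of every size and every rank. By the argument of Section 5, this would extend Theorem 5.2 to all of them.
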